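# Gossip with fixed matrix weights: a superlinear lower bound and an N polylog N construction

Claude

*Autonomous unpublished manuscript*

**Abstract:** The distributed algorithm of Xia et al. (2023) mixes matrix-valued states with scalar weights. We study what is gained when each edge instead applies a fixed linear map to the state, with no additional memory. If the state has an even number of entries, every connected graph with a large number $N$ of agents admits weights that multiply the disagreement by at most $(1+1/\ln N)e^{-t/T}$ in $t$ rounds, where $T=N(\ln N)^{O(1)}$. Scalar weights need $T=\Omega(N^2)$ on the path. Conversely, on the path, for every state dimension and every bounded prefactor, $T=\Omega(N\ln N/(\ln\ln N)^2)$. Linear time, which is attainable with memory, is therefore unattainable with fixed matrix weights. For even state dimension and search directions with bounded second moments, the worst-case network factor in the squared consensus error of the algorithm falls from order $N^4$ to $N^2(\ln N)^{O(1)}$.

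**Key words:** Distributed optimization; Matrix-valued optimization; Gossip model; Matrix weights; Lower bound

## 1 Introduction

### 1.1 Matrix-valued distributed optimization

Xia et al. (2023) minimize a sum of stochastic functions of an $n\times m$ matrix by alternating penalized gradient steps with gossip steps. Their motivation is that matrix-valued models can converge faster than vector-valued ones. However, their gossip step treats the entries separately. Following Koloskova et al. (2019), they bound its effect by a factor $1/p^2$, where $p$ is the spectral gap. On a path of $N$ agents, this factor is $\Omega(N^4)$.

### 1.2 Gossip model and memory

Xiao and Boyd (2004) studied the fastest fixed scalar weights. Olshevsky and Tsitsiklis (2011) proved that every differentiable time-invariant rule storing one real number per agent needs $\Omega(N^2)$ rounds to average on the path. Storing past values helps (Sundaram and Hadjicostis, 2007; Oreshkin et al., 2010). In particular, Olshevsky (2017) obtained $O(N)$ rounds on every connected graph with one additional stored state. These results do not settle the case in which the data have several entries and nothing else is stored.

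### 1.3 Matrix weights

Matrix-weighted consensus usually uses symmetric positive semidefinite weights (Tran et al., 2020). These remain quadratic on the path (Lemma 3).

General weights behave differently. Friedland (1975) proved that a complex matrix with nonzero principal minors can be given any spectrum by a diagonal multiplier. Applied to the edge Laplacian of a spanning tree, this gives complex weights with convergence factor zero. It gives no bound on transient growth, which matters when gradients perturb every round. We therefore estimate norms of powers instead of eigenvalues.

### 1.4 Goal and contributions

We consider the iteration

$$x_i(t+1)=x_i(t)+\sum_{j\in\mathcal N_i}A_{ij}\big(x_j(t)-x_i(t)\big),\tag{1}$$

where $x_i=\mathrm{vec}(X_i)\in\mathbb R^d$, $d=nm$, and the matrices $A_{ij}\in\mathbb R^{d\times d}$ are fixed. The contributions are as follows.

1. On the path, for every $d$, bounded transient growth forces $\Omega(N\ln N/(\ln\ln N)^2)$ rounds (Theorem 1).
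2. For even $d$, $N(\ln N)^{O(1)}$ rounds suffice on every large connected graph, with transient growth at most $1+1/\ln N$ (Theorem 2).
3. Both bounds are transferred to the consensus error of distributed gradient descent. The upper bound assumes bounded second moments (Theorem 3 and Example 1).

The proofs borrow several classical ideas:

- Hermitized determinants (Girko, 1984);
- multiscale sums for canonical systems (Bessonov and Denisov, 2020);
- positivity on spectral windows (Mourre, 1981);
- identities for products of solutions (Pöschel and Trubowitz, 1987);
- heavy paths (Sleator and Tarjan, 1983);
- integral representations using the real part of a resolvent (Delyon and Delyon, 1999).

## 2 Preliminaries

### 2.1 Notations

Throughout, $L=\ln N$, and $N$ exceeds an absolute constant. The symbols $O$, $o$, $\lesssim$, and $\asymp$ are uniform in all parameters, including $d$. From now on only $d$ matters, and the letters $n,m$ are reused.

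Scalars also denote multiples of the identity. The norm $\|\cdot\|$ is the Euclidean or operator norm. We write $|X|^2=X^*X$, $\operatorname{Re}X=(X+X^*)/2$, and $\tau=d^{-1}\mathrm{tr}$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are the trace and Hilbert–Schmidt norms defined by $\tau$. The graph of an operator $X$ is $\{(y,Xy)\}$.

The symbol $\mathsf P$ denotes $L^C$, where the absolute constant $C$ may change at each occurrence. Parameters are chosen in sequence, each between $1/\mathsf P$ and $\mathsf P$. When a parameter is chosen to make a bound small, the $\mathsf P$ in that bound does not depend on it.

### 2.2 Trace functions of projections

Let $S(y,x)=(x,y)$ on a finite-dimensional space $\mathcal H\oplus\mathcal H$. Let $\varphi:[-1,1]\to\mathbb R$ have a derivative that is bounded by $c$ and $c$-Lipschitz. For an orthogonal projection $\Pi$, put

$$Y_\Pi=\Pi S\Pi,\qquad \mathcal F(\Pi)=\tau\varphi(Y_\Pi),\qquad \mathcal B_\Pi=2\operatorname{Re}\big(S\Pi\varphi'(Y_\Pi)\big).$$

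**Lemma 1** Let $\Pi,\Pi'$ be orthogonal projections of equal rank, and let $E=\Pi'-\Pi$.

(1) $\mathcal F(\Pi')-\mathcal F(\Pi)=\tau(\mathcal B_\Pi E)+O(c\|E\|_2^2)$, and $\|\mathcal B_{\Pi'}-\mathcal B_\Pi\|_2\lesssim c\|E\|_2$.

(2) If $1+K$ maps the range of $\Pi$ into that of $\Pi'$, then $\|E\|_2^2\le2\|K\|_2^2$ and $\|E-2\operatorname{Re}(\Pi^\perp K\Pi)\|_1\lesssim\|K\|_2^2$.

**Proof** For (1), apply the scalar Taylor and Lipschitz inequalities to each pair of eigenvalues of $Y_\Pi$ and $Y_{\Pi'}$. Sum them with the squared moduli of the eigenvector inner products as weights. Then use $Y_{\Pi'}-Y_\Pi=ES\Pi+\Pi SE+ESE$.

For (2), the hypothesis gives $E\Pi=\Pi'^\perp K\Pi=\Pi^\perp K\Pi-EK\Pi$. Combine this with $\|E\|_2^2=2\|E\Pi\|_2^2$ and $E=E\Pi+\Pi E+E^2$. ∎

### 2.3 Strings

A *string* has nodes $0,\dots,n$, link lengths $l_i>0$, and masses $m_i>0$ at its interior nodes. For $F$ with $F_0=F_n=0$, define

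$$F_i'=\frac{F_{i+1}-F_i}{l_i},\qquad (KF)_i=F'_{i-1}-F'_i,\qquad \partial F_i=F_{i+1}-F_{i-1}.$$

For $\lambda>0$, put $\|F\|_m^2=\sum m_i|F_i|^2$ and $\|F\|_\lambda^2=F^*KF+\lambda^2\|F\|_m^2$. Let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|_\lambda$.

**Definition 1** A real quadratic form $a[F]=\sum\alpha_iF_i^2+\sum c_iF_i\partial F_i$ is a *tame damping* if $l_i^{\pm1}$, $m_i^{\pm1}$, $|c_i|$, and $|\sum_{j\le i}\alpha_j|$ are at most $\mathsf P$. It is *diagonal* if all $c_i$ vanish.

Summation by parts gives $\lambda|a(F,G)|\le\mathsf P\|F\|_\lambda\|G\|_\lambda$ for the associated bilinear form. For complex $F$, we write $a[F]=a(\bar F,F)$.

**Definition 2** A *$(\lambda,\epsilon)$-mode* is a real $F$ with $\|F\|_m=1$ whose residual $r=KF-\lambda^2mF$ satisfies $\|r\|\le\epsilon\lambda^2$. A string with a tame damping is *dissipative* if, for some $\epsilon\ge1/\mathsf P$ and all $\lambda>0$, every $(\lambda,\epsilon)$-mode has $a[F]\ge\lambda/\mathsf P$.

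**Lemma 2** A dissipative string satisfies, for all complex $F$,

$$\lambda a[F]\ge\|F\|_\lambda^2/\mathsf P-\mathsf P\|(K-\lambda^2m)F\|_*^2.\tag{2}$$

Let $P_\delta=K+h\delta a+\delta^2m$, where $\operatorname{Re}\delta\ge0$, $|\delta|=\lambda$, and $h>0$ is below a suitable $1/\mathsf P$. Then $\|F\|_\lambda\le\mathsf Ph^{-1}\|P_\delta F\|_*$. If $\delta$ is imaginary, then also $\lambda a[F]\ge-\mathsf P\|P_\delta F\|_*^2$. These factors $\mathsf P$ do not depend on $h$.

**Proof** It suffices to prove (2) for real $F$. Let $F_1$ be its component on the eigenvalues of $m^{-1}K$ within $\lambda^2/\mathsf P$ of $\lambda^2$. For a narrow enough window, $F_1$ is a multiple of a mode. Moreover, $\|F-F_1\|_\lambda\le\mathsf P\|(K-\lambda^2m)F\|_*$. Boundedness of $a$ now gives (2).

Next, normalize $\|F\|_\lambda=1$, and put $e=\|P_\delta F\|_*$ and $c=\operatorname{Re}\delta/\lambda$. Taking the real part of $\lambda F^*P_\delta F/\delta$ gives the first of the inequalities

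$$c+h\lambda a[F]\le e,\qquad \|(K-\lambda^2m)F\|_*\le e+\mathsf Ph+2c.$$

If $e\le h$, then $c\le\mathsf Ph$, so (2) gives $\lambda a[F]\ge1/\mathsf P$. Hence $e\ge h/\mathsf P$ in all cases. The last assertion follows from (2) with $c=0$. ∎

## 3 Problem formulation

Write (1) as $x(t+1)=Wx(t)$. Let $M=1-W$, and let $J$ be the orthogonal projection that replaces all states by their average.

**Definition 3** $W$ is *$(\Gamma,T)$-mixing* if $\|W^t-J\|\le\Gamma e^{-t/T}$ for all integers $t\ge0$.

If $W^t\to J$, then $WJ=JW=J$, and $M$ is invertible on $\ker J$. Let $\Sigma$ be the norm of this inverse. A $(\Gamma,T)$-mixing $W$ satisfies $\|W^t\|\le\Gamma$ and $\Sigma\le\Gamma(T+1)$.

On the path, $JW=J$ forces $A_{v,v+1}=A_{v+1,v}$, and convergence forces this matrix to be invertible. Call its inverse the *impedance* $R_v$. Then

$$M=DR^{-1}D^{\mathrm T},\qquad (Df)_v=f_v-f_{v-1},\qquad f_0=f_N=0.$$

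Thus $Mx=y$ means that $y=Df$ for a flow $f$ with $x_v-x_{v+1}=R_vf_v$. Put $\theta_v=\sum_{e<v}R_e$. For an interval $\mathcal J$, let $\operatorname{Var}\mathcal J=\sum_{v\in\mathcal J}\|\theta_v-\bar\theta_{\mathcal J}\|_2^2$, where $\bar\theta_{\mathcal J}$ is the mean on $\mathcal J$.

**Lemma 3** Suppose that $W^t\to J$ on the path.

(1) If $\mathcal J$ has at least $q\ge1$ agents on each side, then $\operatorname{Var}\mathcal J\le2\Sigma^2/q$.

(2) If $\|W\|\le1$, then $\Sigma\ge\lfloor N/4\rfloor^2$. This covers scalar weights and symmetric matrix weights.

**Proof** Fix a real unit vector $\xi$. Let $y$ equal $\xi$ on the first $q$ agents, $-\xi$ on the last $q$, and zero elsewhere. Between these groups, $(M^{-1}y)_v$ is a constant minus $q\theta_v\xi$. Averaging $\|M^{-1}y\|^2\le2q\Sigma^2$ over an orthonormal basis proves (1).

If $\|W\|\le1$, then $2\langle x,Mx\rangle\ge\|Mx\|^2$. A flow on a single edge gives $\xi^{\mathrm T}R_e\xi\ge1$. With $q=\lfloor N/4\rfloor$, we obtain $2q\Sigma\ge\langle y,M^{-1}y\rangle\ge q^2(N-2q)$. Finally, scalar or symmetric weights make $W$ symmetric, so convergence implies $\|W\|\le1$. ∎

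## 4 Main results

Section 4.1 proves the lower bound. Section 4.2 constructs dissipative strings, and Section 4.3 converts them into gossip weights. Section 4.4 returns to the optimization algorithm.

### 4.1 A lower bound in every dimension

Stability forces the spectrum of $M$ to be asymmetric about zero at every scale. We show that this asymmetry can occur only if the impedances fluctuate at that scale, and then add up the fluctuations.

In Lemmas 4–6, the graph is the path, $W^t\to J$, $\sup_t\|W^t\|\le\Gamma\le L$, and $\Sigma\le NL$. The Neumann series gives $\|(s+M)^{-1}\|\le\Gamma/s$ for $s>0$. Hence

$$|M+s|^2\succeq\beta(|M|^2+s^2),\qquad \beta=(3\Gamma)^{-2}.\tag{3}$$

Let $b=\lceil L\rceil^{30}$, and call $k$ *admissible* if $N^{1/8}\le b^k\le N^{1/4}$. Fix a central interval $\mathcal I$ with $N/4\le|\mathcal I|\le N/3$ whose length is divisible by $b^{k+1}$ for every admissible $k$. For such a $k$, define positive numbers by

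$$\kappa=b^{-k-1/2},\quad U=N\kappa,\quad \delta^2+\eta^2=\kappa^2,\quad \eta=\delta L^{-10},\quad \rho=\delta/\kappa.$$

Subscripts on $M$ and $W$ denote principal submatrices. Let $\Pi_{\mathcal I}$ project onto $\{(M_{\mathcal I}x,\kappa x)\}$. Factoring out $|M_{\mathcal I}|^2+\kappa^2$ shows that

$$\mathcal A:=\tau\operatorname{artanh}(\rho Y_{\Pi_{\mathcal I}})=\tfrac12\tau\ln(|M_{\mathcal I}+\delta|^2+\eta^2)-\tfrac12\tau\ln(|M_{\mathcal I}-\delta|^2+\eta^2).$$

For an interval $\mathcal J$, define the block matrix

$$Z_{\mathcal J}(v,v')=-\tfrac12\operatorname{sgn}(v-v')(\theta_v-\theta_{v'}).$$

It satisfies $\tau Z_{\mathcal J}=0$ and $\|Z_{\mathcal J}\|_2^2=\frac12|\mathcal J|\operatorname{Var}\mathcal J$.

**Lemma 4** If $\mathcal I$ is split into $p$ intervals $\mathcal J$, then $\Pi_{\mathcal I}$ differs from the projection onto the graph of $\kappa\bigoplus Z_{\mathcal J}$ by rank at most $4pd$. Moreover,

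$$\kappa^2\tau(|M_{\mathcal I}|^2+\kappa^2)^{-1}\lesssim L^3U.\tag{4}$$

Both statements also hold for the whole path.

**Proof** Suppose that $x$ vanishes outside $\mathcal I$ and at both endpoints of each $\mathcal J$. Let $y=Mx$. No flow passes between intervals, so on each interval

$$x_v=-\sum_{v'<v}(\theta_v-\theta_{v'})y_{v'}=\sum_{v'>v}(\theta_v-\theta_{v'})y_{v'}.$$

Thus $x=Z_{\mathcal J}y$ there. The two subspaces share a subspace of codimension $2pd$, which proves the rank bound.

The left side of (4) is $\tau$ of the lower right block of $\Pi_{\mathcal I}$. It is therefore at most $4p+\kappa^2\sum\|Z_{\mathcal J}\|_2^2$. First split into $O(L)$ intervals, each a singleton or no longer than its distance from the ends of the path. Then split each as evenly as possible into $\lceil U\rceil$ pieces, discarding empty ones. This gives $p\lesssim LU$. Singletons have $Z_{\mathcal J}=0$, and Lemma 3 gives $\sum\|Z_{\mathcal J}\|_2^2\lesssim L\Sigma^2/U$. ∎

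**Lemma 5** For every admissible $k$, $\mathcal A\gtrsim U$.

**Proof** For a matrix $X$, put

$$\Phi_X(z)=\tfrac12\tau\ln(|z-X|^2+\eta^2),\qquad \Psi_X(z)=\tfrac12\tau\ln(|1-zX|^2+\eta^2).$$

Both functions are subharmonic by the Cauchy–Binet formula, and $\Phi_X(z)=\Psi_X(\bar z)$ when $|z|=1$. Let $\omega$ be harmonic measure on the unit circle at $w=1-\delta$. Then

$$\Delta(X):=\int\Psi_X\,d\omega-\Psi_X(w)\ge\max\{0,\Phi_X(w)-\Psi_X(w)\}.$$

We first bound $\Delta(W)$. Put $r=1-\eta$, $G(z)=(1-rzW)^{-1}$, and $H(z)=\eta zWG(z)$, so that $(1-zW)G=1-H$. The function

$$u(z)=d^{-1}\ln|\det(1-rzW)|-\operatorname{Re}\tau H(z)$$

is harmonic on the closed disc. The inequality $\ln x\le x-1$, applied to $|1-H|^2+\eta^2|G|^2$, gives $\Psi_W\le u+\Gamma^2\eta^2\|G\|_2^2$. Since $\|H(w)\|\le\Gamma\eta/\delta\le1/2$, we also have $\Psi_W(w)\ge u(w)-\|H(w)\|_2^2$.

Now $G(z)-G(w)=r(z-w)WG(z)G(w)$. The Poisson formula and Parseval's identity give

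$$\int\|G(z)-G(w)\|_2^2\,d\omega\le(1-w^2)\sum_{t\ge0}r^{2t}\|W^{t+1}G(w)\|_2^2\le\frac{2\Gamma^2\delta}{\eta}\|G(w)\|_2^2.$$

By (3) and (4), $\|G(w)\|_2^2\lesssim\Gamma^2L^3N/\delta$. Hence $\Delta(W)\lesssim L^9N\eta=o(U)$.

Deleting the blocks that join $\mathcal I$ to its complement changes $W$ by rank at most $4d$. By interlacing of singular values, this changes $\Psi_W$ by $O(L)$ on the disc. Since $\Delta$ is nonnegative and additive on direct sums, $\Delta(W_{\mathcal I})=o(U)$. Using $1-wW=w(M+\delta/w)$, we obtain

$$\tfrac12\tau\ln Q'-\tfrac12\tau\ln(|M_{\mathcal I}-\delta|^2+\eta^2)\ge|\mathcal I|\delta-o(U),$$

where $Q'=|M_{\mathcal I}+\delta/w|^2+\eta^2/w^2$.

It remains to replace $Q'$ by $Q=|M_{\mathcal I}+\delta|^2+\eta^2$. We have

$$Q'-Q\preceq O(1)(\delta^{3/2}|M_{\mathcal I}|^2+\delta^{5/2}),\qquad Q\succeq(1-\rho)(|M_{\mathcal I}|^2+\kappa^2).$$

Concavity and (4) give $\tau\ln Q'-\tau\ln Q\le\tau(Q^{-1}(Q'-Q))\lesssim L^{23}N\delta^{3/2}=o(U)$. ∎

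For an interval $\mathcal J$, let $C_{\mathcal J}$ be the mean of $\Theta_v^*\Theta_v$ over $\mathcal J$, where $\Theta_v$ is the $d\times2d$ matrix $(\theta_v-\bar\theta_{\mathcal J},\ \theta_v^*-\bar\theta_{\mathcal J}^*)$. Split $\mathcal I$ into intervals of length $b^k$, and put

$$\mathcal T_k=\sum_{\mathcal J}|\mathcal J|\,\tau C_{\mathcal J}^{1/2}.$$

The Cauchy–Schwarz inequality and Lemma 3 give

$$0\le\mathcal T_k\le2\sqrt{|\mathcal I|\operatorname{Var}\mathcal I}\lesssim\Sigma.\tag{5}$$

**Lemma 6** For every admissible $k$,

$$\mathcal A\lesssim\Gamma^4(\ln L)\,\kappa(\mathcal T_{k+1}-\mathcal T_k)+o(U).$$

**Proof** Let $\varphi(y)=\operatorname{artanh}(\rho y)$ for $|y|\le1-\beta/2$, continued by its tangent lines. This function is odd, and Lemma 1 applies with $c\lesssim\Gamma^4$. Call the intervals of length $\ell=b^{k+1}$ *windows*, and those of length $b^k$ *cells*.

*Step 1: removing the fine structure.* Let $\Pi_3$ project onto the graph of $\kappa\bigoplus_{\rm windows}Z_{\mathcal J}$. Subtract $X=\kappa\bigoplus_{\rm cells}Z_{\mathcal J}$ from this operator, and let $\Pi_2$ project onto the resulting graph.

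There are at most $U/\sqrt b$ windows, and $\|X\|_2^2\lesssim L^2U/\sqrt b$. Lemma 4 and Lemma 1, with $K(y,x)=(0,-Xy)$, give

$$\|\Pi_{\mathcal I}-\Pi_2\|_2^2\lesssim L^2U/\sqrt b\tag{6}$$

and

$$\mathcal F(\Pi_2)-\mathcal F(\Pi_{\mathcal I})=2\operatorname{Re}\tau(\Pi_3\mathcal B_{\Pi_3}\Pi_3^\perp K)+o(U).$$

Replace $\Pi_3$ in this trace by the projection onto the graph of zero. The trace becomes $-\rho\,\tau X=0$. By (4), the two projections are at squared Hilbert–Schmidt distance $O(L^3U)$. The replacement therefore costs $O(\Gamma^4L^{5/2}Ub^{-1/4})$, and

$$\mathcal F(\Pi_{\mathcal I})=\mathcal F(\Pi_2)+o(U).\tag{7}$$

*Step 2: comparison with a homogeneous window.* Fix a window and center $\theta$ on it. For its $a$th cell, let $\iota_a$ embed $\mathbb C^d$ isometrically as the constant functions. Polar decomposition gives

$$\Xi_a:=(\theta\iota_a,\theta^*\iota_a)=\iota_a\mu_a+V_aC_a^{1/2}.$$

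Here $C_a$ is the covariance matrix of the cell, and $V_a$ is an isometry with $\iota_a^*V_a=0$. Identify the cells unitarily so that $\iota_a=\iota$ and $V_a=V$.

The covariance matrix of the window is $C=\operatorname{avg}(\mu_a^*\mu_a+C_a)$. Put

$$\Xi_0=VC^{1/2},\quad E_a=\Xi_a-\Xi_0,\quad \Lambda=C^{1/2}-\operatorname{avg}C_a^{1/2},\quad \gamma=\tau\Lambda.$$

The square root is operator monotone and concave, so $\Lambda\succeq0$. Direct expansion gives

$$\operatorname{avg}E_a=-V\Lambda,\qquad \operatorname{avg}E_a^*E_a=\Lambda C^{1/2}+C^{1/2}\Lambda.\tag{8}$$

Let $\Omega$ act on the cell index, with entries $-\frac12\kappa b^k\operatorname{sgn}(a-a')$. It commutes with the antiperiodic shift. Its eigenvalues $\omega_j$ have moduli $\frac12\kappa b^k|\cot((2j-1)\pi/2b)|$. Therefore

$$\sum_j|\omega_j|\lesssim\kappa\ell\ln b,\qquad \sum_j\frac{|\omega_j|^2}{1+s|\omega_j|^2}\lesssim\frac{\kappa\ell}{\sqrt s}\quad(s>0).\tag{9}$$

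Let $\Xi=\bigoplus\Xi_a$ and $E=\bigoplus E_a$. Superscripts 1 and 2 denote their two groups of $d$ columns in each cell. Define

$$T_0=\Xi_0^1\Omega\iota^*-\iota\Omega(\Xi_0^2)^*,\qquad T_1=T_0+E^1\Omega\iota^*,\qquad T_2=T_1-\iota\Omega(E^2)^*.$$

Their graph projections are $\Pi_0,\Pi_1,\Pi_2$, the last being the window's part of the projection in Step 1. Reversing the cell order sends $T_0$ to $-T_0$. Hence $Y_{\Pi_0}$ has symmetric spectrum, and $\mathcal F(\Pi_0)=0$.

Let $C_{11},C_{22}$ be the diagonal blocks of $C$, and set

$$N_1(y,x)=(1+|\Omega|^2C_{11})^{-1}\big(\Omega\iota^*y+|\Omega|^2(\Xi_0^1)^*x\big),$$

$$N_2(y,x)=(1+|\Omega|^2C_{22})^{-1}\big(\Omega^*\iota^*x+|\Omega|^2(\Xi_0^2)^*y\big).$$

Since $\Xi_0^*\iota=0$, we have $N_1=\Omega\iota^*y$ on the range of $\Pi_0$, and $N_2=\Omega^*\iota^*x$ on the range of $\Pi_1^\perp$. Thus Lemma 1(2) applies to $(\Pi_0,\Pi_1)$ with $K_1=(0,E^1N_1)$. It also applies to $(\Pi_1^\perp,\Pi_2^\perp)$ with $K_2=(E^2N_2,0)$.

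We have $N_iN_i^*=|\Omega|^2(1+|\Omega|^2C_{ii})^{-1}$ and $C\preceq2\operatorname{diag}(C_{11},C_{22})$. Equations (8) and (9) give

$$\|K_1\|_2^2+\|K_2\|_2^2\lesssim\kappa\ell\operatorname{avg}\tau(E_a^*E_aC^{-1/2})\le2\kappa\ell\gamma.$$

If $C$ is singular, make this estimate with $C+\epsilon$ in the inverses and let $\epsilon\downarrow0$. It follows that $\|\Pi_2-\Pi_0\|_2^2\lesssim\kappa\ell\gamma$ and

$$\big\|\Pi_2-\Pi_0-2\operatorname{Re}(\Pi_0^\perp K_1\Pi_0-\Pi_0K_2\Pi_0^\perp)\big\|_1\lesssim\kappa\ell\gamma.$$

The operators $\Pi_0$, $\mathcal B_{\Pi_0}$, and $N_i$ commute with the shift. In the linear term of Lemma 1(1), we may therefore replace every $E_a$ by its average $-V\Lambda$. After this replacement, $\|K_i\|_1\le\gamma\sum|\omega_j|$. Hence

$$|\mathcal F(\Pi_2)|\lesssim\Gamma^4(\ln L)\kappa\ell\gamma.\tag{10}$$

*Step 3: removing the truncation.* Take direct sums over the windows, noting that $\sum\ell\gamma=\mathcal T_{k+1}-\mathcal T_k$. Let $Y=Y_{\Pi_{\mathcal I}}$.

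Apply (3) to vectors supported in the interior of $\mathcal I$. It shows that $Y$ has at most $2d$ eigenvalues below $-1+\beta$. Since $Y_{\Pi_0}$ has symmetric spectrum, the Hoffman–Wielandt inequality shows that $Y$ has at most $2d+16d\beta^{-2}\|Y-Y_{\Pi_0}\|_2^2$ eigenvalues above $1-\beta/2$.

Because $\operatorname{artanh}\rho\lesssim\ln L$, we conclude that

$$\mathcal A-\mathcal F(\Pi_{\mathcal I})\lesssim(\ln L)\big(1+\Gamma^4\|\Pi_{\mathcal I}-\Pi_0\|_2^2\big).$$

Combine this with (6), (7), (10), and the bound on $\|\Pi_2-\Pi_0\|_2$. ∎

**Theorem 1** Consider (1) on a path with sufficiently many agents, in any dimension $d$. If $W^t\to J$ and $\sup_t\|W^t\|\le\Gamma$, then

$$\Sigma\gtrsim\frac{N\ln N}{\Gamma^4(\ln\ln N)^2}.$$

Consequently, a $(\Gamma,T)$-mixing $W$ has $T=\Omega(N\ln N/(\ln\ln N)^2)$ when $\Gamma$ is bounded. For arbitrary $\Gamma$, it has $\Gamma T\ge N(\ln N)^{1/6}$.

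**Proof** Since $\|R_e^{-1}\|\le\Gamma$, testing $M$ on a centered linear function gives $\Sigma\gtrsim N/\Gamma$. We may therefore assume $\Gamma\le L$ and $\Sigma\le NL$.

Lemmas 5 and 6 give $\mathcal T_{k+1}-\mathcal T_k\gtrsim N/(\Gamma^4\ln L)$. There are $\asymp L/\ln L$ consecutive admissible values of $k$. Summing and using (5) proves the bound on $\Sigma$.

The inequality $\Sigma\le\Gamma(T+1)$ gives the remaining claims when $\Gamma\le L^{1/5}$. For $t<N/2$, the first quarter of the path cannot influence the last quarter, so $\|W^t-J\|\ge1/5$. Thus $T\gtrsim N/\ln(5\Gamma)$, which covers $\Gamma>L^{1/5}$. ∎

### 4.2 Construction of dissipative strings

Positive resistances damp oscillations, but they accumulate along a path and slow it down. We need signed resistances that have small partial sums and still damp every mode. The first lemma provides a large family of such dampings.

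**Lemma 7** Consider a string with unit lengths and $1\le m_i\le\mathsf P$. Let $0<s\le\mathsf P$ and $g=(K+s^2m)^{-1}$. Suppose that a real sequence $\sigma$ satisfies

$$|\sigma_i|\le\mathsf Ps,\qquad \Big|\sum_{i\le j}\sigma_ig_{ii}\Big|\le\mathsf P/s\quad\text{for all }j.$$

Then there is a tame damping $a_s$ such that, for $\epsilon\le1$, every $(\lambda,\epsilon)$-mode satisfies

$$\Big|a_s[F]-\frac{\lambda^2}{s^2+\lambda^2}\sum\sigma_iF_i^2\Big|\le\mathsf P\epsilon\lambda.$$

**Proof** Write $g_{ij}=u_iv_j$ for $i\le j$. Here $u,v\ge0$ solve the homogeneous equation, $u_0=v_n=0$, and $u_{j+1}v_j-u_jv_{j+1}=1$.

Put $y=(K+s^2m)F$, $U_i=\sum_{j\le i}u_jy_j$, and $V_i=\sum_{j>i}v_jy_j$. Then $F_i=v_iU_i+u_iV_i$. Summation by parts gives

$$\hat U_j:=U_j+U_{j-1}=F_j\partial u_j-u_j\partial F_j,\qquad \hat V_j:=V_j+V_{j-1}=v_j\partial F_j-F_j\partial v_j.$$

Telescoping gives

$$U_i^2=\sum_{j\le i}y_ju_j\hat U_j,\quad V_i^2=\sum_{j>i}y_jv_j\hat V_j,\quad 2U_iV_i=\sum_{j>i}y_j(v_j\hat U_j-u_j\hat V_j).$$

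Therefore $s^2\sum\sigma_iF_i^2=\langle y,XF\rangle$, where

$$s^{-2}(XF)_j=u_j\hat U_j\sum_{i\ge j}\sigma_iv_i^2+v_j\hat V_j\sum_{i<j}\sigma_iu_i^2+(v_j\hat U_j-u_j\hat V_j)\sum_{i<j}\sigma_ig_{ii}.$$

Comparison with unit masses gives $0\le g_{ij}\le g_{jj}\le1/(2s)$ and $\sum_ig_{ij}\le s^{-2}$. Convexity of $u,v$ and their normalization give $v_j|\partial u_j|\le2$ and $u_j|\partial v_j|\le2$. Hence $(XF)_j=\xi_j\partial F_j+\vartheta_jF_j$, with $|\xi_j|\le\mathsf P$ and $|\vartheta_j|\le\mathsf Ps$.

Define

$$a_s[F]=\sum\sigma_iF_i^2-\langle mF,XF\rangle=s^{-2}\langle KF,XF\rangle.$$

On a mode, the error in the assertion equals $\langle r,XF\rangle/(s^2+\lambda^2)$. Its modulus is at most $\mathsf P\epsilon\lambda$.

It remains to bound the partial sums of $\alpha_j=\sigma_j-m_j\vartheta_j$. Since $|\alpha_j|\le\mathsf Ps$, intervals of length at most $4\lceil1/s\rceil$ cause no difficulty. On a longer interval, take a trapezoid $F$ of height one with ramps of length $\lceil1/s\rceil$. Then $a_s[F]$ differs from the interval sum of $\alpha$ by at most $\mathsf P$. The vector $KF$ has at most four nonzero entries, each of modulus at most $s$. Thus $|a_s[F]|\le\mathsf P$. ∎

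**Lemma 8** Let $B=\lceil L\rceil^2$. For each integer $1\le q\le L$, there is a dissipative string with unit lengths and $B^{q+16}$ interior nodes. Its masses are powers of $B$ in $[1,B^{40}]$.

**Proof** Put $s_k=B^{2-k}$ and $\phi_k=\lambda^2/(s_k^2+\lambda^2)$ for $0\le k\le q$.

*Step 1: masses.* For $1\le k\le q$, split the nodes into level-$k$ blocks of length $\ell_k=B^{k+16}$. Each block receives one *gadget* $\hat C$. It consists of a core $C$ of $t_k=\lceil B^{k-26}\rceil$ nodes, with $w_k=\lceil B^{k-4}\rceil$ further nodes on each side.

The gadget proposes mass $B^{k+14}/t_k$ at each core node and mass one at its other nodes. Each node takes the proposal of the lowest-level gadget containing it. Uncovered nodes have mass one.

Place the gadgets in increasing order of level. At a uniformly random position in its block, lower-level gadgets cover an expected fraction $O(LB^{-16})$ of the core. The expected mass proposed by lower-level cores in $\hat C$ is $O(Lw_k/B^2)$. By Markov's inequality, some position gives

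$$\mu:=m(C)\asymp B^{k+14},\qquad m(\hat C\setminus C)\le3w_k.$$

Fix a cutoff $0\le\chi\le1$ that equals one on $C$. Choose it so that $\chi$ and $K\chi$ are supported in $\hat C$, with $|\chi'|\lesssim w_k^{-1}$ and $|K\chi|\lesssim w_k^{-2}$.

The Green function of Lemma 7 satisfies $g_{ii}=\max_F F_i^2/\|F\|_s^2$. For $i\in C$, test with $\chi$ for a lower bound. For an upper bound, use $|F_i|\le\mu^{-1/2}\|F\|_m+\sqrt{t_k-1}\,\|F'\|$. This gives

$$\frac1{s^2\mu+3s^2w_k+O(1/w_k)}\le g_{ii}\le\frac1{s^2\mu}+t_k-1.$$

Consequently, for $s_k\le s\le B^2s_k$,

$$s^2\sum_Cm_ig_{ii}=1+O(1/B).\tag{11}$$

At $s=B^2s_k$, the same sum over $\hat C$ is $O(1)$, because $g_{ii}\le\min\{1/s,1/s^2\}$ and $w_k=\lceil1/s\rceil$.

*Step 2: damping.* We build sequences $\sigma^0,\dots,\sigma^q$. Each level-$k$ gadget contributes:

- $k\ell_k(1+1/B)s_k^2\,m1_C$ to $\sigma^k$;
- $-k\ell_ks_{k-1}^2\,m1_C$ to $\sigma^{k-1}$;
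- $2k\ell_ks_{k-1}^2\,m1_{\hat C}$ to $\sigma^{k-2}$, if $k\ge2$.

Take $g$ at $s=s_{k-1}$. By (11), the sum of $\sigma_i^{k-1}g_{ii}$ over a level-$k$ block is

$$(k-1)\ell_k-k\ell_k+O(L\ell_k/B)=-(1+o(1))\ell_k.$$

Add a constant $\gamma s_{k-1}$ to $\sigma^{k-1}$ on this block to make the sum zero. We have $sg_{ii}\le1/2$ everywhere. Testing with a tent of width $\lceil1/s\rceil$ gives $sg_{ii}\ge1/\mathsf P$ on the middle half of the block. Hence $1\le\gamma\le\mathsf P$.

Since $\ell_ks_k=B^{18}$, each pair $(\sigma^k,s_k)$ satisfies the hypotheses of Lemma 7. For $k=q$, no cancellation is needed, because the string has only $B^{18}/s_q$ interior nodes. Let $a=\sum_ka_{s_k}$, which is tame.

*Step 3: positivity.* On a mode,

$$a[F]\ge\sum_{k<q}s_k\phi_k\|F\|^2+\sum_{\rm gadgets}k\ell_k\Delta-\mathsf P\epsilon\lambda,$$

where

$$\Delta=\big((1+1/B)s_k^2\phi_k-s_{k-1}^2\phi_{k-1}\big)\|F1_C\|_m^2+2s_{k-1}^2\phi_{k-2}\|F1_{\hat C}\|_m^2.$$

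The last term is omitted for $k=1$. For small $\epsilon$, modes have $1/(\mathsf P\ell_q)\le\lambda\le3$. Some $s_k$ with $k<q$ is therefore within a factor $\mathsf P$ of $\lambda$, so the first sum is at least $\lambda/\mathsf P$.

If $\lambda^2\le s_k^2/B$, the first coefficient in $\Delta$ is nonnegative. This always holds for $k=1$. If $\lambda\ge s_{k-2}$, then $\phi_{k-2}\ge1/2$, and again $\Delta\ge0$.

In the remaining range, put $x=\|F1_{\hat C}\|_m$ and $e=\|r1_{\hat C}\|/\lambda^2$. Then $\Delta\ge\lambda^2(B^{-2}x^2-\|F1_C\|_m^2)$. Let $\bar F$ be the mass-weighted mean on $C$. Testing the mode equation with $\chi$ gives

$$\mu|\bar F|\lesssim\sqrt{w_k}\big((1+(\lambda w_k)^{-2})x+e\big).$$

Since $\lambda w_k\ge B^{-5/2}$ and $w_k/\mu\lesssim B^{-14}$, we get $\mu\bar F^2\lesssim B^{-4}(x^2+e^2)$.

If $t_k>1$, then $\lambda\le1/w_k$. Testing with $\chi F$ bounds the sum of $F_i'^2$ over the links inside $C$ by $O(w_k^{-2}(x^2+e^2))$. Hence

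$$\|(F-\bar F)1_C\|_m^2\lesssim\mu t_kw_k^{-2}(x^2+e^2)\lesssim B^{-4}(x^2+e^2).$$

Thus $\Delta\ge-\lambda^2e^2$. In this range $\lambda\ell_k\le\mathsf P$, and gadgets of one level are disjoint. All gadgets together therefore contribute at least $-\mathsf P\epsilon^2\lambda$. A sufficiently small $\epsilon=1/\mathsf P$ completes the proof. ∎

Edge resistances supply only diagonal dampings, so we next remove the terms $F_i\partial F_i$.

**Lemma 9** For each integer $1\le q\le L$, there is a dissipative string with a diagonal damping and between $B^q$ and $\mathsf PB^q$ nodes. Its link lengths are powers of $B$.

**Proof** Start with Lemma 8, and write $a[F]=\sum\alpha_jF_j^2+\sum c_jF_j\partial F_j$. Put $c_*=1+\max|c_j|$. We choose a large integer $t$, then a small power $l$ of $B$, and finally $\epsilon$.

Replace interior node $j$ by a *body* of $t+2$ nodes, joined by links of length $l/m_j$. Give these nodes masses $m_j\pi_i$, where

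$$\pi=(\tfrac14,1,\dots,1,\tfrac14)/(t+\tfrac12).$$

For a function $\psi$ on the new string, let $F_j=\sum\pi_i\psi_i$ be its mean on body $j$. Let $G_j$ be its slopes on the old links.

Put $\omega_i=c_j\pi_i$ in body $j$, and $\omega_i=0$ at the boundary. Then

$$\sum\omega_i\psi_i(\psi'_{i-1}+\psi'_i)=b_1[\psi]+\sum\frac{\omega_{i+1}-\omega_i}{2}\,l_i\psi_i'^2,\tag{12}$$

where

$$b_1[\psi]=\sum\frac{\omega_i+\omega_{i+1}}{2l_i}(\psi_{i+1}^2-\psi_i^2).$$

The coefficients $(\omega_{i+1}-\omega_i)/2$ have modulus at most $c_*/t$. They vanish except on old links and on the two end links of each body.

For an end node $e$ of body $j$, let $\tilde e$ be its inner neighbor. Define

$$b_2[\psi]=\sum_e\frac{m_j}{l}(\psi_e^2-\psi_{\tilde e}^2),\qquad \tilde a[\psi]=\sum_j\alpha_j\psi_{{\rm first}(j)}^2+b_1[\psi]+\frac{10c_*}{t}b_2[\psi].$$

This damping is diagonal and tame.

Let $\psi$ be a mode, and put $x=\lambda^2l\pi_0$. Use $(u-v)^2\le\frac32u^2+3v^2$ on end links and $(u-v)^2\le2u^2+2v^2$ elsewhere. This gives

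$$\langle K\psi,\psi\rangle\le\frac{3/2+2l}{l\pi_0}.$$

Hence $x\le1.6$, and in particular $\lambda\le\mathsf P$.

In the next three displays we omit residual errors, which total at most $\mathsf P\epsilon\lambda$. Multiply the mode equation by $\psi'_{i-1}+\psi'_i$ and sum over a body. Comparing with the sum of the equation itself gives

$$\sum\pi_i\psi_i(\psi'_{i-1}+\psi'_i)=\frac{G_{j-1}^2-G_j^2}{\lambda^2m_j}=F_j(G_{j-1}+G_j).$$

At an end node, orient both adjacent links into the body. The end link then has slope $p_e=G_e-\lambda^2m_j\pi_0\psi_e$. Put $\mathcal E=\lambda^2\sum_em_j\pi_0\psi_e^2$. The inequality $(u+v)^2\le1.1u^2+11v^2$ gives, for small $l$,

$$\sum_e(l/m_j)p_e^2\le1.76\,\mathcal E+\|G\|^2.$$

Since $\sum_e\psi_eG_e=\|G\|^2$, we also have

$$b_2[\psi]=2\mathcal E-2\|G\|^2-\sum_e(l/m_j)p_e^2\ge0.24\,\mathcal E-3\|G\|^2.$$

Together with (12), these estimates yield

$$\tilde a[\psi]\ge\sum\alpha_j\psi_{{\rm first}(j)}^2+\sum c_jF_j(G_{j-1}+G_j)+\frac{c_*}{t}(0.6\,\mathcal E-32\|G\|^2)-\mathsf P\epsilon\lambda.\tag{13}$$

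Write $\mathsf P'$ for factors that do not depend on $l$. Inside a body,

$$\psi_{i+1}+\psi_{i-1}=(2-4x)\psi_i-(l/m_j)r_i.$$

If $x\le1$, the fundamental solutions grow at most linearly. If $x>1$, the Dirichlet problem has inverse norm at most $(t+1)^2$. Using the formula for $p_e$ and $\|G\|^2\le2\sum_e\psi_e^2$, both cases give $\|\psi\|^2\le\mathsf P'(\sum_e\psi_e^2+\|r\|^2)$. Hence $\mathcal E\ge\lambda^2/\mathsf P'$.

The two sums in (13) and $\|G\|^2$ are bounded by $\mathsf P'$. Thus $\tilde a[\psi]\ge\lambda$ above a threshold $\lambda_1\le\mathsf P'$.

For $\lambda\le\lambda_1$, summing the mode equation along each body gives $\|\psi'\|\le\mathsf P'\lambda$. Therefore $\psi$ differs from its body means, and $G$ differs from $F'$, by at most $\mathsf P'l\lambda$ in norm.

On the old string, it follows that $\|F\|_\lambda\asymp\lambda$ and $\|(K-\lambda^2m)F\|_*\le\mathsf P'(l+\epsilon)\lambda$. For small $l$ and $\epsilon$, (2) shows that the two sums in (13) total at least $\lambda/\mathsf P$. This $\mathsf P$ depends only on the old string. Also $\|G\|^2\le\min\{2\lambda^2,9\}\le5\lambda$. Choosing $t$ large enough gives $\tilde a[\psi]\ge\lambda/\mathsf P$. ∎

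### 4.3 Gossip weights on every connected graph

A complex weight acts on a pair of real entries as a scaled rotation. For even $d$, it therefore suffices to construct complex scalar weights.

**Lemma 10** For each integer $1\le q\le L$, some path with between $B^q$ and $\mathsf PB^q$ agents has complex impedances with $|R_e|^{-1}\le\mathsf P$, $|\theta_v|\le\mathsf P$, and

$$\|(\delta+M)^{-1}\|\le\frac{\mathsf P}{|\delta|},\qquad \operatorname{Re}(\mathrm i\omega+M)^{-1}\succeq-\frac{O(L^{-4})}{|\omega|}\tag{14}$$

for all $\delta\ne0$ with $\operatorname{Re}\delta\ge0$ and all real $\omega\ne0$.

**Proof** Take the string of Lemma 9, with damping coefficients $\alpha_i$. We choose a small $h$, then a large power $\ell$ of $B$, and then a small $r_0>0$.

Replace link $i$ by $\ell l_i\ge2$ ordinary agents, and each interior node by one *pivot* agent. Edges between ordinary agents have impedance $r_0$. The left and right edges of pivot $i$ have impedances $\varrho_i/2+\mathrm it_i$ and $\varrho_i/2-\mathrm it_i$, where

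$$t_i=\sqrt{m_i/\ell},\qquad \varrho_i=h\alpha_i/\ell-(\ell l_i-1)r_0.$$

The bounds on $R_e^{-1}$ and $\theta_v$ follow from tameness.

The ordinary edges contribute a real positive semidefinite matrix to $M$. The pivot edges contribute norm at most $4\max t_i^{-1}$. A Neumann series proves (14) when $\lambda=|\delta|\ge4L^4\max t_i^{-1}$. We may thus assume $\lambda\le\mathsf P\sqrt\ell$.

For a flow $f$, let $F_i$ be its mean on the two edges of pivot $i$, and let $g_i$ be the value of $Df$ at that pivot. Set both to zero at the boundary. On each link, let $w$ be $Df$ minus its mean there. Put $\tilde g_i=g_i-\mathrm i\delta t_iF_i$. Then $(F,\tilde g,w)$ are free linear coordinates for $f$. Define

$$|\!|\!|f|\!|\!|^2=\|F\|_\lambda^2+\ell\|\tilde g\|^2+\ell\|w\|^2.$$

We have $\sqrt\ell\|g\|\le\sqrt2\,|\!|\!|f|\!|\!|$ and $\sqrt\ell\|Df\|\le\mathsf P|\!|\!|f|\!|\!|$. Completing the square at each pivot gives

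$$\ell f^{\mathrm T}(D^{\mathrm T}D+\delta R)f=F^{\mathrm T}P_\delta F+\ell\sum\tilde g_i^2+\ell\sum w_v^2+\mathcal R[f],\tag{15}$$

where

$$\begin{aligned}\mathcal R[f]={}&\sum_i l_i^{-1}\Big[\big(F_{i+1}-F_i-\tfrac{g_i+g_{i+1}}2\big)^2-(F_{i+1}-F_i)^2\Big]\\&+\frac{\ell\delta}4\sum_i\varrho_ig_i^2+\ell\delta r_0\sum_i\sum_{e\text{ ordinary in link }i}(f_e^2-F_i^2).\end{aligned}$$

Each difference $f_e-F_i$ is bounded by the sum of $|Df|$ over pivot $i$ and link $i$. Hence the bilinear form $\mathcal R$ has norm at most

$$\mathsf P\big(\ell^{-1/2}+\lambda/\ell+\ell^3(1+\lambda)r_0\big).$$

Choose $\ell$ and $r_0$ to make this at most $h^3$.

By Lemma 2 and (15), the equation $(D^{\mathrm T}D+\delta R)f=D^{\mathrm T}y$ has a solution satisfying

$$|\!|\!|f|\!|\!|\le\mathsf Ph^{-1}\sqrt\ell\|y\|,\qquad \|P_\delta F\|_*\le\mathsf P\sqrt\ell\|y\|.$$

These factors $\mathsf P$ depend only on the string. The vector $x=(y-Df)/\delta$ solves $(\delta+M)x=y$, which proves the first bound in (14).

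For imaginary $\delta$, the change of coordinates is real. Equation (15) and Lemma 2 then give

$$\operatorname{Re}(y^*x)=\operatorname{Re}(f^*Rf)\ge\ell^{-1}\big(ha[F]-h^3|\!|\!|f|\!|\!|^2/\lambda\big)\ge-\mathsf Ph\|y\|^2/\lambda.$$

Choosing $h$ small proves the second bound. ∎

**Theorem 2** There are absolute constants $C,N_0$ such that, for even $d$, every connected graph with $N\ge N_0$ agents has weights in (1) satisfying

$$\|W^t-J\|\le\Big(1+\frac1{\ln N}\Big)\exp\Big(-\frac{t}{N(\ln N)^C}\Big)\qquad(t\ge0).$$

**Proof** *Step 1: the weights.* Root a spanning tree. Join each non-leaf to a child with a largest subtree. This splits the tree into paths, and every route from the root meets $O(L)$ of them.

Split each path greedily into at most $\mathsf P$ *segments*, each a singleton or a path from Lemma 10. Let $M_0$ be the direct sum of their matrices. Give every remaining tree edge $e$ the weight $\gamma n_e/N$, where $n_e$ counts the agents below $e$ and $\gamma>0$ is chosen below. Edges outside the tree have weight zero.

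The resulting Laplacian is $\tilde M=M_0+EE^{\mathrm T}$, where $E$ is the real weighted incidence matrix of the connecting edges. The connecting weights at one segment total at most $2\gamma$. Every agent has at most $\mathsf P$ connecting edges above it.

*Step 2: the coupling is small.* Let $x$ have mean zero on a segment of length $n$, and put $y=M_0x=Df$. Summation by parts and $|\theta_v|\le\mathsf P$ give

$$|x_v-x_{v'}|\le\mathsf P\big(\|f\|_\infty+\sqrt{|v-v'|}\,\|y\|\big).$$

Since $\|f\|_\infty\le\sqrt n\|y\|$, we get $\|x\|\le\mathsf Pn\|y\|$. Also $\|f\|_\infty^2\le2\|f\|\|y\|\le\mathsf P\|x\|\|y\|$. Averaging $v'$ over an interval of length $\min\{n,\lceil\|x\|/\|y\|\rceil\}$ containing $v$ yields

$$\|x\|_\infty^2\le\mathsf P\|x\|\|M_0x\|.$$

Let $\Pi$ project onto the functions that are constant on each segment. Write $G_0=(\delta+M_0)^{-1}=\Pi/\delta+G_\perp(\delta)$. The preceding bounds and (14) give

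$$\|E^{\mathrm T}G_\perp(\delta)\|^2\le\gamma\mathsf P\min\{N,|\delta|^{-1},|\delta|^{-2}\}.$$

Since $G_\perp^{\mathrm T}=G_\perp$ and $G_\perp(\delta)=\int_0^\infty G_\perp(\delta+s)^2ds$, we also get $\|E^{\mathrm T}G_\perp E\|\le\gamma\mathsf P$. Choose $\gamma$ so that both occurrences of $\gamma\mathsf P$ are at most $L^{-8}$.

Put $Q=E^{\mathrm T}\Pi E$ and $V=(1+Q/|\delta|)^{-1/2}$. Then $\|\Pi EV\|\le|\delta|^{1/2}$, and $V(1+Q/\delta)V$ has inverse norm at most $\sqrt2$. The Woodbury identity gives

$$\begin{aligned}(\delta+\tilde M)^{-1}&=G_0-G_0EV\big[V(1+E^{\mathrm T}G_0E)V\big]^{-1}VE^{\mathrm T}G_0\\&=G_\perp+\Pi(\delta+\Pi EE^{\mathrm T}\Pi)^{-1}+O(L^{-4}/|\delta|).\end{aligned}$$

Thus $\tilde M$ satisfies (14).

*Step 3: the inverse.* All tree weights are nonzero, so $\tilde M$ is invertible on $\ker J$. Let $\tilde Mx=y$ and $z=E^{\mathrm T}x$. Summing the equation below a connecting edge gives

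$$|z_e|^2\le\frac N\gamma\sum_{v\text{ below }e}|y_v|^2.$$

Hence $\|z\|^2\le\mathsf PN\|y\|^2$. For a second such triple $(x',y',z')$,

$$y'^{\mathrm T}x=z'^{\mathrm T}z+(y'-Ez')^{\mathrm T}G_\perp(0)(y-Ez).$$

Step 2 now gives $\|\tilde M^{-1}\|\le\mathsf PN$ on $\ker J$. We work on this subspace from now on.

*Step 4: transient growth.* Let $H(\omega)=\operatorname{Re}(\mathrm i\omega+\tilde M)^{-1}$. By (14), Step 3, and $\|\tilde M\|\le\mathsf P$, we have $\|H(\omega)\|\le\mathsf P\min\{N,\omega^{-2}\}$. Therefore $H\succeq-\nu$, where

$$\nu(\omega)=\min\{\mathsf PN,\ L^{-3}/|\omega|,\ \mathsf P/\omega^2\},\qquad \int\nu\lesssim L^{-2}.$$

The spectrum of $\tilde M$ lies in the open right half-plane. Fourier inversion gives

$$e^{-s\tilde M}=\frac1\pi\int e^{\mathrm i\omega s}H(\omega)\,d\omega\qquad(s\ge0).$$

The positive operator measure $(H+\nu)\,d\omega/\pi$ has total mass $(1+\pi^{-1}\int\nu)$ times the identity. Hence $\|e^{-s\tilde M}\|\le1+O(L^{-2})$.

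*Step 5: discretization.* By Neumann series, there is a number $c\le\mathsf P$ such that the region

$$\operatorname{Re}z\ge|z|/c,\qquad (2\|\tilde M^{-1}\|)^{-1}\le|z|\le2\|\tilde M\|$$

contains the spectrum, and $\|(z-\tilde M)^{-1}\|\le\mathsf P/|z|$ on its boundary.

Let $W=1-\varepsilon\tilde M$, with $\varepsilon\le1/(2c\|\tilde M\|)$. On this boundary, both $|1-\varepsilon z|$ and $|e^{-\varepsilon z}|$ are at most $e^{-\varepsilon|z|/(2c)}$. Telescoping gives $|(1-\varepsilon z)^t-e^{-\varepsilon tz}|\lesssim c\varepsilon|z|$. Cauchy's formula yields

$$\|W^t\|\le\mathsf Pe^{-\varepsilon t/(\mathsf PN)},\qquad \|W^t-e^{-\varepsilon t\tilde M}\|\le\mathsf P\varepsilon.$$

Choose $\varepsilon=1/\mathsf P$ so that $\|W^t\|\le1+O(L^{-2})$, and put $T=NL^C$ with $C$ large. The uniform bound proves the claim for $t\le T/(2L)$, and the exponential bound proves it for larger $t$. ∎

### 4.4 Distributed stochastic optimization with matrix weights

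Let $u_i(k)$ be the vectorized search direction of agent $i$. In Xia et al. (2023), it is a stochastic gradient plus a penalty subgradient. Only the gossip step is changed below.

**Algorithm 1** Distributed stochastic gradient descent with matrix weights

1. Start all agents from a common state.
2. For $k=0,1,\dots$, each agent $i$ computes
   - $y_i(k)=x_i(k)-\zeta(k)u_i(k)$;
   - $x_i(k+1)=y_i(k)+\sum_{j\in\mathcal N_i}A_{ij}(y_j(k)-y_i(k))$.

**Theorem 3** Let $W$ be $(\Gamma,T)$-mixing, and let $\zeta(k)=a_1/(k+a_2)$ with $a_1>0$ and $a_2\ge2T$. Suppose that $\mathbb E\|u(k)\|^2\le NQ$ along the trajectory. Then $Jx(k+1)=Jx(k)-\zeta(k)Ju(k)$, and

$$\frac1N\mathbb E\|(1-J)x(k+1)\|^2\le4\Gamma^2T^2Q\,\zeta(k)^2.$$

For the weights of Theorem 2, $\Gamma^2T^2=N^2(\ln N)^{O(1)}$.

**Proof** The first identity follows from $JW=J$. We also have

$$(1-J)x(k+1)=-\sum_{j\le k}\zeta(j)(W^{k+1-j}-J)u(j).$$

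Use $\zeta(j)\le\zeta(k)e^{(k-j)/(2T)}$, Minkowski's inequality, and $\sum_{i\ge1}e^{-i/(2T)}\le2T$. ∎

**Remark 1 (Convergence rate)** The network enters the analysis of Xia et al. (2023) through their Lemmas 4 and 6. Theorem 3 supplies both conclusions, with $4\Gamma^2T^2$ in place of $40/p^2$. The moment bound is a hypothesis here, and we do not rely on their claims about exact penalties.

**Remark 2 (Complexity)** The weights of Theorem 2 need $O(d)$ operations per edge and round, and leave the state and message sizes unchanged. Odd $d$ requires one dummy entry per agent. The weights are computed centrally. The exponent $C$ is large, so the construction is of asymptotic interest only.

Table 1 compares the averaging times when the prefactor $\Gamma$ is bounded.

**Table 1** Averaging time on the worst connected graph

| Result | Weights | Additional memory | Time |
|---|---|---|---|
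| Olshevsky and Tsitsiklis (2011) | Scalar | No | $\Omega(N^2)$ |
| Olshevsky (2017) | Scalar | Yes | $O(N)$ |
| Lemma 3 | Matrix, $\Gamma=1$ | No | $\Omega(N^2)$ |
| Theorem 1 | Matrix, any $d$ | No | $\Omega(N\ln N/(\ln\ln N)^2)$ |
| Theorem 2 | Matrix, even $d$ | No | $N(\ln N)^{O(1)}$ |

## 5 Example

The following analytic example shows that the lower bound applies to the actual error of Algorithm 1.

**Example 1** On the path, let $f_i(X)=\frac12\|X-B_i\|_{\mathrm F}^2$, with exact gradients and no constraints. Let $y$ stack the vectorized matrices $B_i$, and suppose that $Jy=0$ and $\|y\|^2=N$. Take any weights with $W^t\to J$, and let $\zeta(k)=a_1/(k+a_2)$ with $a_1,a_2>0$.

The scaled disagreement $e(k)=(1-J)x(k)/\zeta(k)$ satisfies

$$e(k+1)=\frac{\zeta(k)}{\zeta(k+1)}W\big((1-\zeta(k))e(k)+y\big).$$

Since $W$ is a strict contraction in some norm on $\ker J$, we get $e(k)\to(M^{-1}-1)y$. Choosing $y$ along a top singular vector of $M^{-1}$ gives

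$$\lim_{k\to\infty}\frac{\|(1-J)x(k)\|^2}{N\zeta(k)^2}\ge(\Sigma-1)^2.$$

For scalar weights, this is $\Omega(N^4)$ by Lemma 3. For matrix weights with bounded transient growth, it is $\Omega(N^2\ln^2N/(\ln\ln N)^4)$ by Theorem 1. For the weights of Theorem 2, the limit is at most $N^2(\ln N)^{O(1)}$ for every such $y$.

## 6 Conclusions

For even state dimension and any fixed prefactor $\Gamma>1$, the optimal worst-graph time of iteration (1) is $N(\ln N)^{\Theta(1)}$. Coupling the entries of a matrix state therefore recovers nearly all of the worst-case benefit of memory, but no state dimension recovers all of it. The exact power of the logarithm remains open, as do odd dimensions $d\ge3$ without padding and nonlinear updates.

## References

Bessonov R, Denisov S, 2020. A spectral Szegő theorem on the real line. *Adv Math*, 359:106851.

Delyon B, Delyon F, 1999. Generalization of von Neumann's spectral sets and integral representation of operators. *Bull Soc Math France*, 127(1):25-41.

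Friedland S, 1975. On inverse multiplicative eigenvalue problems for matrices. *Linear Algebra Appl*, 12(2):127-137.

Girko VL, 1984. Circular law. *Theory Probab Appl*, 29(4):694-706.

Koloskova A, Stich SU, Jaggi M, 2019. Decentralized stochastic optimization and gossip algorithms with compressed communication. Proc 36th Int Conf on Machine Learning, p.3478-3487.

Mourre E, 1981. Absence of singular continuous spectrum for certain self-adjoint operators. *Commun Math Phys*, 78(3):391-408.

Olshevsky A, 2017. Linear time average consensus and distributed optimization on fixed graphs. *SIAM J Contr Optim*, 55(6):3990-4014. arXiv:1411.4186.

Olshevsky A, Tsitsiklis JN, 2011. A lower bound for distributed averaging algorithms on the line graph. *IEEE Trans Autom Contr*, 56(11):2694-2698. arXiv:1003.5941.

Oreshkin BN, Coates MJ, Rabbat MG, 2010. Optimization and analysis of distributed averaging with short node memory. *IEEE Trans Signal Process*, 58(5):2850-2865.

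Pöschel J, Trubowitz E, 1987. Inverse Spectral Theory. Academic Press, Boston, USA.

Sleator DD, Tarjan RE, 1983. A data structure for dynamic trees. *J Comput Syst Sci*, 26(3):362-391.

Sundaram S, Hadjicostis CN, 2007. Finite-time distributed consensus in graphs with time-invariant topologies. Proc American Control Conf.

Tran QV, Trinh MH, Ahn HS, 2020. Discrete-time matrix-weighted consensus. arXiv:2006.15530.

Xia ZC, Liu Y, Lu WL, Gui WH, 2023. Matrix-valued distributed stochastic optimization with constraints. *Front Inform Technol Electron Eng*. https://doi.org/10.1631/FITEE.2200381

Xiao L, Boyd S, 2004. Fast linear iterations for distributed averaging. *Syst Contr Lett*, 53(1):65-78.
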